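# Phase transitions of the joint stochastic block model with few features: from graph convolution to spiked matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The joint stochastic block model describes $n$ items through a sparse graph and through their links to $m$ features. Zhou, Li and Zhang predicted a detectability transition at $c_1\lambda_A^2+c_2c_3\lambda_F^4=1$. We solve the model when $1\ll m\ll n$ and $c_2c_3\lambda_F^4$ is of order one, for any numbers of groups. We assume Poisson link counts, equal expected degrees, positive graph affinities, fixed feature-group sizes, and a graph strictly below its own information-theoretic threshold.

We prove that the mutual information between the data and the feature groups is, to leading order, that of a spiked Wigner model in which the graph enters only through its susceptibility. This gives the exact detectability threshold. In the symmetric model the predicted line is correct for at most four groups, and we find its replacement for five or more. When $m\le n^a$ for a small constant $a>0$, the two models can be converted into each other in polynomial time with vanishing total variation error. One of the conversions is a graph convolution followed by a Gram matrix.

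## I. Introduction

Data on graphs usually come in two forms: relations between items, and features attached to items. A basic question is how much can be inferred from the two together when neither suffices alone. Zhou, Li and Zhang [1] posed it for the joint stochastic block model (JSBM) of [2]. Following the cavity method of [3], they linearized belief propagation and predicted that the groups become detectable at

$$c_1\lambda_A^2+c_2c_3\lambda_F^4=1 .\tag{1}$$

Here $c_1,c_2,c_3$ are mean degrees, and $\lambda_A,\lambda_F$ measure the signal carried by an edge and by a feature link. They also identified data with many items and few features as the weak point of their graph convolution network.

Sharp results for such models are known with two groups: for the graph alone [4], for the bipartite model alone [5], and for sparse graphs with covariates [6–9]. The last of these works also studies a subcritical graph that helps the features. Mutual information formulas are known when the degree diverges [10], and efficient algorithms are known where belief propagation is unstable [11]. Without a graph, tall feature matrices are related to Wigner matrices both statistically [12] and computationally [13]. To our knowledge, no exact joint threshold was known for a graph of constant degree with general groups. The obstacle is that the transition can be discontinuous, so that neither linear stability nor a plain second moment locates it.

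In this study we determine the threshold when features are few and the graph is strictly undetectable by itself. Under the assumptions of Sec. II we prove three results.

1. The mutual information equals, to leading order, that of an explicit Gaussian matrix model (Theorem 1).
2. The threshold of that model is the threshold of the JSBM. Below it the data are contiguous to noise, and above it the feature groups can be partly recovered (Theorem 2).
3. For $m\le n^a$ the two models are equivalent under polynomial-time maps, with no loss of signal strength (Theorem 3). When $m$ is also at least a power of $n$, their computational thresholds coincide.

The results cover every graph degree strictly below the information-theoretic threshold. This includes degrees at which reconstruction on the tree is possible and the second moment of the likelihood ratio diverges.

In this regime it is the feature groups that are recovered with constant overlap. The overlap of the items jumps from order $n^{-1/2}$ to order $\sqrt{m/n}$.

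Sec. II defines the model, and Secs. III–V state the theorems. Sec. VI compares them with Eq. (1), and Sec. VII concludes. The theorems are proved in the appendices.

## II. Joint stochastic block model with few features

The items have independent labels $\sigma_i\in[\kappa]$ with law $\alpha>0$. The feature labels $\tau_\mu\in[\kappa']$ are uniformly random subject to fixed proportions $\beta>0$. Put $k=\kappa-1$ and fix maps $\varphi:[\kappa]\to\mathbb R^k$ and $v:[\kappa']\to\mathbb R^k$ with

$$\mathrm E_\alpha\varphi=0,\quad \mathrm E_\alpha\varphi\varphi^T=I,\quad \mathrm E_\beta v=0,\quad \Sigma:=\mathrm E_\beta vv^T\ne0 .$$

Given the labels, the edge counts $A_{ij}$, $i<j$, and the feature counts $F_{i\mu}$ are independent, with

$$A_{ij}\sim\mathrm{Poi}\Big(\frac cn P(\sigma_i,\sigma_j)\Big),\qquad F_{i\mu}\sim\mathrm{Poi}\Big(\frac dm\big[1+\varepsilon\,\varphi(\sigma_i)^Tv(\tau_\mu)\big]\Big).$$

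We assume $P(a,b)=1+\varphi(a)^T\Lambda\varphi(b)>0$, where $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_k)$. Any pair of affinity matrices with equal expected degrees can be written in this form.

The constants $c,d,s>0$ and $\alpha,\beta,P,v$ are fixed. Limits are taken along any sequence with

$$m\to\infty,\qquad m/n\to0,\qquad h:=d\varepsilon^2=\sqrt{sm/n}.$$

In the notation of Eq. (1), $c_1=c$, $c_2=d$, $c_3=nd/m$, $|\lambda_A|=\|\Lambda\|_{\rm op}$ and $\lambda_F^2=\varepsilon^2\|\Sigma\|_{\rm op}$. Thus $c_2c_3\lambda_F^4=s\|\Sigma\|_{\rm op}^2$.

We write $\mathbb P$ for the law of the model and $\mathbb P_\tau$ for the law given $\tau$. The law with $\varepsilon=0$ is $\mathbb P_0$, and the law with $\varepsilon=0$ and $\Lambda=0$ is $\mathbb Q$. Relative entropy is denoted by $D$, and $\|\cdot\|$ is the Frobenius norm. The following assumption is made throughout.

**Assumption U.** We have $c\lambda_A^2<1$. For some $c'>c$, the graph alone with mean degree $c'$ has relative entropy $o(n)$ from the graph with the same degree and $\Lambda=0$.

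This says that $c$ is strictly below the information-theoretic threshold of the graph [14, 15]. For symmetric models it is equivalent to $c\lambda_A^2<1$ with two groups [4], and with three groups by [15, 16].

For two sets of labels, define the overlaps

$$R=\frac1n\sum_i\varphi(\sigma_i)\varphi(\sigma_i')^T,\qquad Q(\tau,\tau')=\frac1m\sum_\mu v(\tau_\mu)v(\tau'_\mu)^T .$$

Let $\chi_\sigma^2$ be the chi-square divergence of the empirical law of $(\sigma_i,\sigma_i')$ from $\alpha\otimes\alpha$, and define $\chi_\tau^2$ likewise. Bessel's inequality gives $\|R\|^2\le\chi^2_\sigma$.

Unless stated otherwise, overlaps compare the true labels with a posterior sample. This pair has the same law as two independent posterior samples.

## III. Bayesian inference and the Gaussian limit

Define the *susceptibility* $\mathcal S$ of the graph and its quadratic form $\xi$ by

$$\mathcal SQ=\sum_{\ell\ge0}c^\ell\Lambda^\ell Q\Lambda^\ell,\qquad \xi(Q)=\frac12\operatorname{tr}(Q^T\mathcal SQ)=\frac12\sum_{a,b}\frac{Q_{ab}^2}{1-c\lambda_a\lambda_b}.$$

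Let $V$ be the $m\times k$ matrix with rows $v(\tau_\mu)^T$. The Gaussian model has one observed matrix for each graph distance:

$$Y_\ell=\Theta_\ell(\tau)+Z_\ell,\qquad \Theta_\ell(\tau)=\sqrt{sc^\ell/m}\;V\Lambda^\ell V^T,\qquad \ell\ge0 .\tag{2}$$

The $Z_\ell$ are independent GOE matrices with off-diagonal variance one. They form a standard Gaussian vector for the inner product $Y\cdot Y'=\frac12\sum_\ell\operatorname{tr}(Y_\ell Y'_\ell)$, and

$$\Theta(\tau)\cdot\Theta(\tau')=sm\,\xi(Q(\tau,\tau')).\tag{3}$$

The matrices $\Lambda^\ell$ span at most $k$ dimensions. After a rotation in the index $\ell$, at most $k$ of the observations therefore carry signal.

For $M\succeq0$, let $\psi(M)$ be the relative entropy of $M^{1/2}v+z$ from $z$, where $v$ is drawn using $\beta$ and $z\sim N(0,I_k)$. The function $\psi$ is convex. Its gradient is order-preserving and satisfies $0\preceq2\nabla\psi\preceq\Sigma$. Set

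$$f(s)=\sup_{Q\succeq0}\Big\{\psi(s\,\mathcal SQ)-\frac s2\xi(Q)\Big\}.\tag{4}$$

We use the following theorem of Reeves [17]; see also [18]. Suppose that $V$ has independent rows distributed as $v$, and that we observe finitely many matrices $m^{-1/2}VB_jV^T+Z_j$ with $B_j$ symmetric. Their relative entropy from pure noise, divided by $m$, converges to

$$\sup_{Q\succeq0}\inf_{M\succeq0}\Big\{\psi(M)-\tfrac12\operatorname{tr}(MQ)+\tfrac14\sum_j\operatorname{tr}(B_jQB_jQ)\Big\}.$$

For model (2) this expression equals $f(s)$. The choice $M=s\mathcal SQ$ gives one inequality. For the other, fix $Q_0\succeq0$ and take $Q=2\nabla\psi(s\mathcal SQ_0)$. The infimum is then attained at $M=s\mathcal SQ_0$, and it exceeds the objective of (4) at $Q_0$ by $\frac s2\xi(Q-Q_0)$. This also shows that every maximizer in (4) satisfies $Q=2\nabla\psi(s\mathcal SQ)$.

Fixing the proportions does not change the limit. Independent labels can be coupled to ours so that $O(\sqrt m)$ of them differ on average, which gives $\mathbb E|\Theta-\Theta'|^2=O(\sqrt m)$. Along the linear interpolation $\Theta_t$, the mutual information has derivative $\mathbb E[(\Theta_t-\mathbb E[\Theta_t|Y])\cdot\dot\Theta_t]=O(m^{3/4})$. Hence

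$$\frac1m D(Y\,\|\,Z)\to f(s),\qquad \frac1m I(\tau;Y)\to\frac s2\xi(\Sigma)-f(s).\tag{5}$$

**Theorem 1.** In the setting of Sec. II, under Assumption U,

$$\frac1mD(\mathbb P\,\|\,\mathbb P_0)\to f(s),\qquad \frac1m I(\tau;A,F)\to\frac s2\xi(\Sigma)-f(s).$$

The formula is exact at constant graph degree. Both quantities are of order $m$, which may be far smaller than the $o(n)$ errors usual in the analysis of sparse models.

## IV. Detectability transition

Let $s^*=\sup\{s:f(s)=0\}$. By (5) and data processing, $f$ is nondecreasing, so it vanishes below $s^*$. Define the stability threshold $s_{\rm KS}$ by

$$\lambda_{\max}\big(c\,\Lambda\otimes\Lambda+s_{\rm KS}\,\Sigma\otimes\Sigma\big)=1 .\tag{6}$$

Equivalently, $1/s_{\rm KS}$ is the top eigenvalue of the self-adjoint map $W\mapsto\Sigma^{1/2}\mathcal S(\Sigma^{1/2}W\Sigma^{1/2})\Sigma^{1/2}$. Every feature overlap has the form $\Sigma^{1/2}W\Sigma^{1/2}$ with $\|W\|^2\le\chi^2_\tau$. Therefore

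$$2\xi(Q)\le\chi_\tau^2/s_{\rm KS}.\tag{7}$$

The map is completely positive, so it has a top eigenvector $W\succeq0$, which we normalize. Insert $Q=t\Sigma^{1/2}W\Sigma^{1/2}$ in (4) and use $\psi(M)=\frac14\operatorname{tr}(\Sigma M\Sigma M)+o(\|M\|^2)$. The objective equals

$$\frac{t^2}4\,\frac s{s_{\rm KS}}\Big(\frac s{s_{\rm KS}}-1\Big)+o(t^2).$$

It follows that $s^*\le s_{\rm KS}$.

**Theorem 2.** In the setting of Sec. II, under Assumption U:

**(a)** If $s<s^*$, then $\mathbb P$ is contiguous to $\mathbb Q$, and $n\chi_\sigma^2$ and $m\chi^2_\tau$ are bounded in probability. No estimator has nonvanishing correlation with $\sigma$ or with $\tau$.

**(b)** If $s>s^*$, a test distinguishes $\mathbb P$ from both $\mathbb P_0$ and $\mathbb Q$ with vanishing error. There is an estimator $\hat\tau$ with $\xi(Q(\tau,\hat\tau))\ge f(s)/s-o(1)$ with probability tending to one. For some $\gamma,C>0$, the posterior item overlap satisfies $\gamma\le\sqrt{n/m}\,\|R\|\le C$ with probability tending to one.

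Because $m/n$ may vanish arbitrarily slowly, the theorem also applies to models in which all three degrees are constant and $m/n$ is small.

**Corollary 1.** Assume U, and let $s\ne s^*$ and $\eta>0$. There are $\delta,\gamma,C,m_0>0$ such that the following holds with probability at least $1-\eta$ whenever $m_0\le m\le\delta n$. If $s<s^*$ then $\|R\|\le Cn^{-1/2}$, and if $s>s^*$ then $\|R\|\ge\gamma\sqrt{m/n}$.

*Proof.* Take $\gamma$ from Theorem 2. Counterexamples with $m_0=C=1/\delta=j$, for $j=1,2,\dots$, would form a sequence contradicting that theorem. ∎

## V. From graph convolution to spiked matrices and back

Call each unit of a count $F_{i\mu}$ a *token*. Since $\sum_\mu v(\tau_\mu)=0$, each item has $\mathrm{Poi}(d)$ tokens, independently of the labels. A token $e$ of item $i$ then picks its feature $\mu(e)$ independently, with probabilities $[1+\varepsilon\varphi(\sigma_i)^Tv(\tau_\mu)]/m$.

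The *skeleton* $\mathcal G$ consists of $A$ and the number of tokens of each item. It has the same law under $\mathbb P_\tau$ and $\mathbb P_0$.

Put $x_e=\sqrt m\,(\mathbf e_{\mu(e)}-\mathbf 1/m)$. Given a depth $L$ and a cutoff $B$, call a token *usable* if at most $B$ tokens belong to items within distance $L$ of its item. For $\ell\le L$, let $\mathcal P_\ell$ be the set of unordered pairs of distinct usable tokens whose items are at distance $\ell$. Define

$$T_\ell=\frac1{d\sqrt{nc^\ell}}\sum_{\{e,e'\}\in\mathcal P_\ell}\big(x_ex_{e'}^T+x_{e'}x_e^T\big).\tag{8}$$

Apart from the cutoff and self-pairs, $T_\ell$ is proportional to $\bar F^TA_\ell\bar F$. Here $\bar F$ is the row-centered feature matrix, and $A_\ell$ is the distance-$\ell$ matrix used for community detection in [19]. Where the graph is a tree, multiplication by $A_\ell$ is the non-backtracking graph convolution of order $\ell$.

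**Theorem 3.** In the setting of Sec. II, under Assumption U, there is $a=a(c,\alpha,P)>0$ with the following property. Suppose that $m\le n^a$. Then there is $L=O(\log n)$ with $\sum_{\ell>L}|\Theta_\ell|^2\to0$, and there are randomized maps $\Phi$ and $\Psi$, running in time polynomial in $n$, such that uniformly in $\tau$,

$$d_{\rm TV}\big(\Phi(A,F),\,(Y_\ell)_{\ell\le L}\big)\to0,\qquad d_{\rm TV}\big(\Psi((Y_\ell)_{\ell\le L}),\,(A,F)\big)\to0 .$$

All laws here are conditional on $\tau$. The maps do not use $v$, $\beta$ or $s$. They also convert $\mathbb P_0$ into pure noise and back. The map $\Phi$ outputs $T$ plus independent Gaussian noise.

As usual for Gaussian models, running times count real arithmetic operations. The theorem says that graph convolution retains asymptotically all information about the feature groups. It also says that the sparse data give no computational advantage over the Gaussian matrices.

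## VI. Comparison with the cavity prediction

The left side of (1) is an upper bound for the top eigenvalue of $c\Lambda\otimes\Lambda+s\Sigma\otimes\Sigma$. The two agree when $\Lambda$ and $\Sigma$ share an eigenvector whose eigenvalue has maximal modulus for both. In general they differ. For example, if $\Lambda\Sigma=0$, the graph has no effect on model (2).

In the *symmetric model* of [1], $\alpha$ and $\beta$ are uniform on $[\kappa]$, $v=\varphi$ and $\Lambda=\lambda_AI$. Model (2) then reduces to the single matrix

$$Y=\sqrt{s_{\rm eff}/m}\;VV^T+Z,\qquad s_{\rm eff}=\frac{c_2c_3\lambda_F^4}{1-c_1\lambda_A^2}.\tag{9}$$

Let $s_\kappa$ be the value of $s^*$ for the symmetric model with $\lambda_A=0$.

**Corollary 2.** For the symmetric model in the setting of Sec. II, under Assumption U, the detectability transition is at

$$c_1\lambda_A^2+\frac{c_2c_3\lambda_F^4}{s_\kappa}=1 .$$

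Here $s_\kappa=1$ for $\kappa\le4$, and $s_\kappa<1$ for $\kappa\ge5$.

Suppose also that $n^{a'}\le m\le n^a$ for some $a'>0$. Then the feature groups can be weakly recovered in polynomial time above line (1). Below that line, this is possible if and only if it is possible in model (9) at the corresponding $s_{\rm eff}<1$.

*Proof.* Eq. (4) gives $s^*=s_\kappa(1-c_1\lambda_A^2)$. By symmetry, $2\nabla\psi(xI)=g(x)I$ for an increasing function $g$. This is the Gaussian recursion for the Potts model, rescaled to $[0,1]$. It is known that $g(x)=x+\frac{\kappa-4}2x^2+O(x^3)$, and that $g(x)<x$ on $(0,1]$ for $\kappa\le4$ [20, 21].

Let $\kappa\le4$, $\lambda_A=0$ and $s\le1$. A maximizer in (4) is a fixed point below $I$. It is therefore dominated by the iterates started from $I$, which tend to zero. So $f(s)=0$.

For $\kappa\ge5$ and $s=1$, the objective at $xI$ has derivative $\frac k2(g(x)-x)$, which is positive for small $x>0$. Hence $f(s)>0$ for some $s<1$.

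The computational statements follow from Theorem 3, since the top eigenvectors in (9) correlate with $V$ when $s_{\rm eff}>1$ [22]. ∎

A graph that is undetectable by itself can also remove the gap between the two thresholds.

**Corollary 3.** Keep the symmetric features, with $\kappa\ge6$ even, so that $s^*<s_{\rm KS}$ when $\Lambda=0$. Let the graph depend only on a split of the groups into halves: $\varphi_1=\pm1$ and $\Lambda=\mathrm{diag}(\lambda,0,\dots,0)$ with $|\lambda|<1$. If $1-\kappa^{-2}\le c\lambda^2<1$, then $s^*=s_{\rm KS}=1-c\lambda^2$.

*Proof.* The value of $s_{\rm KS}$ follows from (6). Let $u$ be uniform on $[\kappa]^2$. By (3), (5) and the second moment bound on relative entropy,

$$f(s)\le\max_\omega\{s\xi(Q)-D(\omega\|u)\},$$

where $\omega$ ranges over laws with density $1+\varphi(a)^TQ\varphi(b)$ with respect to $u$.

Let $\omega_1$ keep only the entry $Q_{11}$, and put $r^2=\|Q\|^2-Q_{11}^2$. Pinsker's inequality gives

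$$D(\omega\|u)=D(\omega_1\|u)+D(\omega\|\omega_1)\ge\tfrac12Q_{11}^2+\tfrac12\kappa^{-2}r^2 .$$

At $s=1-c\lambda^2\le\kappa^{-2}$ we have $s\xi(Q)=\frac12Q_{11}^2+\frac12sr^2$. Thus $f(s)=0$. ∎

## VII. Conclusions

When features are few and the graph is strictly undetectable, the JSBM is a spiked matrix model on the features, and the graph acts through $(I-c\Lambda\otimes\Lambda)^{-1}$. For the symmetric model with at most four groups, the line predicted in [1] is the true limit of inference in this regime. With five or more groups it is not. For $n^{a'}\le m\le n^a$, crossing that line efficiently is equivalent to crossing the spectral threshold of a spiked Wigner model. We prove this equivalence, not the hardness of either problem.

We have not treated graphs at or above their own threshold. At a fixed ratio $m/n$, Corollary 1 locates the transition only up to an error that vanishes with the ratio.

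## Appendix A: Concentration of the item overlap

Below, $C$ and $\gamma$ denote positive constants that may change from line to line. We first control the overlap and then apply the cavity method, as El Alaoui, Krzakala and Jordan did for spiked Wigner models [23]. Restricting second moments to small overlaps follows [14, 15].

**Lemma 1.** Take two independent labelings of $N$ sites, both i.i.d. or both uniform with fixed proportions, and let $\chi^2$ be their chi-square overlap. For every $\eta\in(0,1)$ there is $\delta_0>0$ such that

$$\mathrm E\exp\Big(\frac N2\min\{(1-\eta)\chi^2,\delta_0\}\Big)\le C .$$

*Proof.* Let $\omega$ be the joint empirical law and $u$ the product law. The possible values of $\omega$ lie on a lattice of spacing $1/N$ and some dimension $p$. In a small neighborhood of $u$, Stirling's formula bounds the probability of $\omega$ by $CN^{-p/2}e^{-ND(\omega\|u)}$, and $D(\omega\|u)\ge(1-\eta/2)\chi^2/2$. This neighborhood contributes a bounded Gaussian Riemann sum. Its complement has probability at most $Ce^{-\delta_0N}$ for some $\delta_0>0$. ∎

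Put $\mathcal E=\sum_{a,b}\lambda_a\lambda_bR_{ab}^2$. Let $G_\sigma(A)$ and $G_{\sigma,\tau}(F)$ be the likelihood ratios against $\mathbb Q$ given the labels. The Poisson law gives

$$\mathbb E_{\mathbb Q}[G_\sigma G_{\sigma'}]=e^{cn\mathcal E/2+O(1)},\qquad \mathbb E_{\mathbb Q}[G_{\sigma,\tau}G_{\sigma',\tau'}]=e^{nh\operatorname{tr}(R^TQ)}.$$

Let $\mathcal L=d\mathbb P/d\mathbb Q$, and write $\langle\cdot\rangle$ for the average over independent posterior samples. Let $E$ be a set of pairs of labelings. Given the truth and the data, the probability that the truth and a sample lie in $E$ has the form $N_E/\mathcal L$, where

$$\mathbb EN_E=\mathbb E_{\mathbb Q}\big[\mathcal L^2\langle1_E\rangle\big]\le C\,\mathrm E\Big[1_E\,e^{cn\mathcal E/2+nh\operatorname{tr}(R^TQ)}\Big].\tag{A1}$$

The last expectation is over two independent draws from the prior. If $\tau$ is revealed, the same holds with $\mathbb P_\tau$ in place of $\mathbb P$ and with $\tau'=\tau$.

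Any likelihood ratio $\mathcal L$ of the true law satisfies $\mathbb P(\mathcal L<x)\le x$. For $N\ge0$ this gives

$$\mathbb E\min\{1,N/\mathcal L\}\le\inf_{x>0}(x+\mathbb EN/x)=2\sqrt{\mathbb EN}.\tag{A2}$$

**Lemma 2.** Whether or not $\tau$ is revealed, $\mathbb P(\mathcal E>\delta)\le e^{-\gamma(\delta)n}$ for every $\delta>0$ and large $n$. Moreover,

$$\mathbb P(\|R\|>r)\le Ce^{Cnh^2-\gamma nr^2}+e^{-\gamma n},\qquad \mathbb E\|R\|^2\le Ch^2 .$$

The bounds are uniform if $c$ is lowered within $[c/2,c]$, or if $d$ is lowered at fixed $\varepsilon$ while $h$ keeps its original value.

*Proof. Step 1: the graph alone.* Draw a second graph $A'$ of degree $c'-c$ from the same labels. The sum $A+A'$ is sufficient, so by Assumption U the pair has relative entropy $o(n)$ from noise.

For $u\in(0,1/2)$, let $G^u_{\sigma'}(A')$ be the likelihood ratio for the weakened affinity $1+u(P-1)$. The statistic $\mathrm E_{\sigma'}[G_{\sigma'}(A)G^u_{\sigma'}(A')]$ has mean one under noise. By the variational formula for relative entropy, its logarithm has mean at most $o(n)$ under the model. Expanding the logarithm of the weakened affinity gives

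$$\mathbb E[\log G^u_{\sigma'}(A')\mid\sigma]\ge\tfrac12(c'-c)\,n\,(u\mathcal E-Cu^2)-C .$$

Now apply Jensen's inequality in $A'$ to the convex function log-sum-exp. With $w=(c'-c)u/2$, the variable

$$X=\log\mathrm E_{\sigma'}\big[G_{\sigma'}(A)\,e^{wn\mathcal E}\big]$$

satisfies $\mathbb EX\le C_0w^2n+o(n)$.

Since $P>0$, adding an edge changes $X$ by $O(1)$. Changing one true label changes $\mathbb E[X|\sigma]$ by $O(1)$: the term $n\mathcal E$ changes by $O(1)$, and the two graphs can be coupled to differ in $O(1)$ edges on average. Poisson concentration given $\sigma$, followed by McDiarmid's inequality, gives $X\le2C_0w^2n$ outside an event of exponentially small probability.

The likelihood ratio of $A$ is at least $e^{-w^2n}$, except with probability $e^{-w^2n}$. Outside both events, the posterior mass of $\{\mathcal E>\delta\}$ is at most $\exp(-w\delta n+(2C_0+1)w^2n)$. A small $w$ proves the first claim for the graph alone.

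*Step 2: adding the features.* The posterior given $A$ is reweighted by $G_{\sigma',\tau'}(F)$, and the normalizer is the likelihood ratio against $\mathbb P_0$. By Step 1, the numerator for $\{\mathcal E>\delta\}$ has mean at most $e^{Cnh-\gamma n}$. Since $h\to0$, (A2) gives the first claim.

*Step 3: the remaining overlaps.* Choose $\eta>0$ with $c\lambda_A^2\le1-3\eta$, and take $\delta_0$ from Lemma 1. The overlaps are bounded. For small $\delta,\delta_1>0$ and large $n$, on $\{\mathcal E\le\delta\}$ we therefore have

$$c\mathcal E+2h\operatorname{tr}(R^TQ)+\delta_1\|R\|^2\le\min\{(1-\eta)\chi^2_\sigma,\delta_0\}+Ch^2 .$$

Let $E=\{\mathcal E\le\delta,\ \|R\|>r\}$. Eq. (A1) and Lemma 1 give $\mathbb EN_E\le Ce^{Cnh^2-\delta_1nr^2/2}$, and (A2) gives the tail bound. Integrating it, and using $1/n\le Ch^2$, gives the second moment. ∎

## Appendix B: Linear response of the graph

Reveal $\tau$, and let the tokens arrive in continuous time $t\in[0,d]$. Let $\langle\cdot\rangle_t$ be the posterior given $A$ and the tokens up to time $t$. Set

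$$M_t=\mathbb E\big[\langle\varphi(\sigma_n)\rangle_t\langle\varphi(\sigma_n)\rangle_t^T\big].$$

**Lemma 3.** Uniformly in $t\in[0,d]$, we have $M_t\preceq t\varepsilon^2\mathcal S\Sigma+Ch^{3/2}I$.

*Proof.* Remove item $n$, and let $\langle\cdot\rangle'$ be the posterior given the remaining data. Let $U(a)$ be the likelihood ratio against noise of the edges and tokens of item $n$, given $\sigma_n=a$ and the remaining data. Under $\mathbb E'$, the remaining data follow the model and the data of item $n$ are independent noise. The Poisson law gives

$$\mathbb E'[U(a)U(b)]=\mathbb E\big\langle e^{\varphi(a)^TJ\varphi(b)}\big\rangle',\qquad J=t\varepsilon^2\Sigma+c\Lambda R'\Lambda,$$

where $R'=\frac1n\sum_{j<n}\varphi(\sigma^1_j)\varphi(\sigma^2_j)^T$ compares two samples.

The matrix $J$ is bounded. Lemma 2, applied to the system of $n-1$ items, gives $\mathbb E\langle\|J\|^2\rangle'\le Ch^2$. Put $\bar U=\mathrm E_\alpha U$ and $b=\mathrm E_\alpha[\varphi U]$, and note that $\mathbb E'\bar U=1$. Expanding the exponential gives

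$$\mathbb E'[bb^T]=\mathbb E\langle J\rangle'+O(h^2),\qquad \mathbb E'(\bar U-1)^2=O(h^2).$$

The second expression has no linear term because $\mathrm E_\alpha\varphi=0$. The first shows that $\mathbb E'|b|^2\le Ch$.

The posterior mean of $\varphi(\sigma_n)$ is $b/\bar U$, so $M_t=\mathbb E'[bb^T/\bar U]$. Since $|b|\le C\bar U$,

$$\|M_t-\mathbb E'[bb^T]\|\le C\,\mathbb E'\big[|b|\,|\bar U-1|\big]\le Ch^{3/2}.$$

Removing data can only lower the second moment of a conditional expectation, so $\mathbb E\langle R'\rangle'\preceq M_t$. Hence

$$M_t-c\Lambda M_t\Lambda\preceq t\varepsilon^2\Sigma+Ch^{3/2}I .$$

Apply the order-preserving map $\mathcal S$ to both sides. ∎

Given the past, tokens arrive at $(i,\mu)$ with rate $[1+\varepsilon\langle\varphi(\sigma_i)\rangle_t^Tv(\tau_\mu)]/m$. Under $\mathbb P_0$ the rate is $1/m$. The arrival times add no information to the counts. For $|x|\le C\varepsilon$ we have $(1+x)\log(1+x)-x\le(1+C\varepsilon)x^2/2$. The relative entropy formula for point processes and Lemma 3 therefore give

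$$D(\mathbb P_\tau\|\mathbb P_0)\le(1+C\varepsilon)\frac{n\varepsilon^2}2\int_0^d\operatorname{tr}(\Sigma M_t)\,dt\le\frac{sm}2\xi(\Sigma)+Cm\varepsilon .\tag{B1}$$

## Appendix C: Graph convolution as an approximate likelihood

For a token $e$, let $\varphi_e$ be $\varphi$ evaluated at the label of its item. Define

$$\pi_\ell=\frac{2|\mathcal P_\ell|}{d^2n},\qquad \Gamma_\ell=\frac1{d^2n}\sum_{\{e,e'\}\in\mathcal P_\ell}(\varphi_e\varphi_{e'}^T+\varphi_{e'}\varphi_e^T),$$

and the errors

$$\zeta_0=\sum_{\ell\le L}\mathbb E\big(|\pi_\ell-c^\ell|+\|\Gamma_\ell-c^\ell\Lambda^\ell\|\big),\qquad \zeta=\zeta_0+(c\lambda_A^2)^L+B^4\varepsilon .$$

In exponents, the constant in $O(a)$ does not depend on $a$.

**Lemma 4.**

(i) One can choose $L$ and $B$ so that $\zeta\to0$.

(ii) If $m\le n^a$ with $a$ small, one can choose $L=\lceil C_1a\log n\rceil$ and $B=n^{C_2a}$ so that $\zeta_0\le n^{-1/3}$ and $m\zeta\to0$.

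*Proof.* Both $\pi_\ell$ and $\Gamma_\ell$ are averages over items of functions of the labeled $2L$-neighborhood. These functions are bounded by $CB^2$. On the limiting Galton–Watson tree, without the cutoff, their means are $c^\ell$ and $c^\ell\Lambda^\ell$.

For fixed $L$, local weak convergence gives $\lim_{B\to\infty}\limsup_n\zeta_0=0$. Letting $L$ and $B$ grow slowly proves (i).

For (ii), choose $C_1$ so that $(c\lambda_A^2)^L\le n^{-2a}$. The number of items and tokens within depth $2L$ of the tree has exponential tails on a scale $n^{O(a)}$. For large $C_2$, the cutoff therefore changes the tree means by $o(1/n)$. The usual breadth-first coupling matches the neighborhoods of two given items with independent trees, except with probability $n^{-1+O(a)}$. The biases and variances are thus $n^{-1+O(a)}$. Finally, $\varepsilon\le n^{-1/4+O(a)}$. ∎

Write $v'_e=v(\tau'_{\mu(e)})$. By (2) and (8),

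$$H(\tau'):=\Theta(\tau')\cdot T=\varepsilon^2\sum_{\ell\le L}\ \sum_{\{e,e'\}\in\mathcal P_\ell}(v_e')^T\Lambda^\ell v'_{e'}.\tag{C1}$$

Given the skeleton and the true labels, this is a sum of at most $nB^2$ terms, each bounded by $C\varepsilon^2$. Joining terms that share a token gives a dependency graph of degree less than $2B$.

Under $\mathbb P_\tau$, with the same conditioning,

$$\mathbb Ev'_e=\varepsilon Q(\tau',\tau)\varphi_e,\qquad \mathbb E[v_e'(v_e'')^T]=Q(\tau',\tau'')+O(\varepsilon).$$

Two distinct terms that share a token have covariance $O(\varepsilon^6)$. It follows that

$$\mathbb EH(\tau')=\frac{sm}2\sum_{\ell\le L}\operatorname{tr}(Q^T\Lambda^\ell Q\,\Gamma_\ell),\qquad Q=Q(\tau',\tau),\tag{C2}$$

$$\operatorname{Cov}(H(\tau'),H(\tau''))=\frac{sm}2\sum_{\ell\le L}\pi_\ell\operatorname{tr}(Q^T\Lambda^\ell Q\Lambda^\ell)+O(mB^3\varepsilon),\qquad Q=Q(\tau',\tau'').\tag{C3}$$

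Each expression equals $sm\,\xi(Q)$ up to an error whose supremum over labelings has mean $O(m\zeta)$. Under $\mathbb P_0$ the mean is zero, and (C3) still holds.

Let $K=\log\mathbb E_0[e^{H(\tau)}\mid\mathcal G]$. It does not depend on $\tau$, because all labelings are permutations of one another.

We use the cumulant bound of [24, Ch. 9]. A sum of $N$ variables bounded by $M$, with a dependency graph of degree less than $\Delta$, has $r$th cumulant at most $2^{r-1}r^{r-2}N\Delta^{r-1}M^r$ in absolute value. The cumulants of order at least three thus contribute $O(nB^4\varepsilon^6)$ to $K$. Therefore

$$\mathbb E\Big|K-\frac{sm}2\xi(\Sigma)\Big|\le Cm\zeta .\tag{C4}$$

Define a probability law by $d\widetilde{\mathbb P}_\tau=e^{H(\tau)-K}d\mathbb P_0$. When we combine (B1), (C2) and (C4), the leading terms cancel:

$$0\le D(\mathbb P_\tau\|\widetilde{\mathbb P}_\tau)=D(\mathbb P_\tau\|\mathbb P_0)-\mathbb E_\tau H(\tau)+\mathbb EK\le Cm\zeta .\tag{C5}$$

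## Appendix D: Proofs of Theorems 1 and 2

Choose $L$ and $B$ as in Lemma 4(i). For a nonempty set $\mathcal A$ of feature labelings, which may depend on $\tau$, put

$$\mathcal Z_{\mathcal A}=\mathrm E_{\tau'}\big[1_{\mathcal A}e^{H(\tau')-K}\big],\qquad \mathcal W_{\mathcal A}=\mathrm E_{\tau'}\big[1_{\mathcal A}e^{\Theta(\tau')\cdot Y-|\Theta(\tau')|^2/2}\big].$$

We drop the subscript when $\mathcal A$ contains all labelings.

**Lemma 5.** We have $\mathbb E\,|\log\mathcal Z_{\mathcal A}-\mathbb E\log\mathcal W_{\mathcal A}|=o(m)$, conditionally on $\tau$.

*Proof.* We use Gaussian interpolation under local dependence, as in [25]. Let $g$ have three bounded derivatives. For a vector $x$ indexed by labelings, set

$$\phi(x)=g\big(m^{-1}\log\mathrm E_{\tau'}[1_{\mathcal A}e^{x(\tau')}]\big).$$

The first three derivative tensors of $\phi$ have $\ell^1$ norm $O(1/m)$.

Condition on the skeleton and the labels. Write $H=\mathbb EH+\sum_pX_p$, where the $X_p$ are the centered terms of (C1). Let $X^*$ be an independent centered Gaussian vector with the covariance of $H$, and put

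$$H_t=\mathbb EH+\sqrt t\sum_pX_p+\sqrt{1-t}\,X^*.$$

Then

$$\frac d{dt}\mathbb E\phi(H_t)=\frac1{2\sqrt t}\sum_p\mathbb E[X_p^T\nabla\phi(H_t)]-\frac12\operatorname{tr}\big(\operatorname{Cov}(H)\,\mathbb E\nabla^2\phi(H_t)\big).$$

Write $q\sim p$ if the two terms share a token, including the case $q=p$. Expand $\nabla\phi$ about the point where all these terms are removed, which is independent of $X_p$. This gives

$$\mathbb E[X_p^T\nabla\phi(H_t)]=\sqrt t\sum_{q\sim p}\mathbb E[X_p^T\nabla^2\phi(H_t)X_q]+O(tB^2\varepsilon^6/m).$$

Removing the neighbors of both $p$ and $q$ decouples the Hessian from $X_p$ and $X_q$, at a cost $O(B\varepsilon^6/m)$ for each $q$. The main terms then cancel the trace. The derivative is $O(nB^4\varepsilon^6/m)=o(1)$.

By (3), (C2) and (C3), the Gaussian fields $\mathbb EH+X^*$ and $\Theta(\cdot)\cdot Y$ have means and covariances whose maximal differences are $o(m)$ on average. A second interpolation, between these two fields, changes $\mathbb E\phi$ by $o(1)$.

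Finally, $\log\mathcal W_{\mathcal A}$ has variance $O(m)$ by Gaussian concentration, and $K$ is controlled by (C4). Taking for $g$ smooth approximations of a shifted absolute value proves the lemma. ∎

**Proof of Theorem 1.** Let $\widetilde{\mathbb P}$ be the average of $\widetilde{\mathbb P}_\tau$ over $\tau$. Let $\nu$ and $\tilde\nu\propto e^H$ be the posteriors of $\tau$ under $\mathbb P$ and $\widetilde{\mathbb P}$. The chain rule and (C5) give

$$D(\mathbb P\|\widetilde{\mathbb P})+\mathbb E\,D(\nu\|\tilde\nu)=o(m).\tag{D1}$$

Since $d\widetilde{\mathbb P}/d\mathbb P_0=\mathcal Z$, Lemma 5 and (5) yield

$$D(\mathbb P\|\mathbb P_0)=\mathbb E\log\mathcal Z+o(m)=mf(s)+o(m).$$

Eqs. (C2), (C4) and (C5) also give $D(\mathbb P_\tau\|\mathbb P_0)=\frac{sm}2\xi(\Sigma)+o(m)$. The mutual information is the difference of these two relative entropies. ∎

We will use twice the standard inequality

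$$\nu(E)\le\frac{D(\nu\|\nu')+\log2}{\log(1/\nu'(E))},\tag{D2}$$

which holds for any laws $\nu,\nu'$ and any event $E$.

**Proof of Theorem 2(a).** Fix $s'\in(s,s^*)$ and a small $\delta>0$. Let $\mathcal A=\{\tau':\xi(Q(\tau,\tau'))>\delta\}$.

In the Gaussian model, take an additional independent observation $Y'$ of strength $s'-s$, with signal $\Theta'$. For $u>0$, insert the factor $\exp(u\Theta'(\tau')\cdot Y'-u^2|\Theta'|^2/2)$ into the average defining $\mathcal W$. The resulting statistic has mean one under noise. Its expected logarithm is therefore at most $mf(s')+o(m)=o(m)$.

Restrict the average to $\mathcal A$ and apply Jensen's inequality in the noise of $Y'$. This gives

$$\mathbb E\log\mathcal W_{\mathcal A}\le-(s'-s)\,m\,\big(u\delta-u^2\xi(\Sigma)/2\big)+o(m).$$

Take $u$ small. Lemma 5 then shows that $\tilde\nu(\mathcal A)=\mathcal Z_{\mathcal A}/\mathcal Z\le e^{-\gamma m}$ with probability tending to one. By (D1) and (D2), $\nu(\mathcal A)\to0$ in probability. Together with Lemma 2, this shows that

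$$E_0=\{\mathcal E\le\delta,\ \xi(Q)\le\delta\}$$

has probability tending to one.

Completing the square in each entry gives, for small $\eta>0$,

$$c\mathcal E+2h\operatorname{tr}(R^TQ)\le(1-2\eta)\|R\|^2+2(1+C\eta)h^2\xi(Q).$$

Since $s<s_{\rm KS}$, we can choose $\eta$ with $(1+C\eta)s/s_{\rm KS}\le1-2\eta$. Take $\delta_0$ from Lemma 1, and then take $\delta$ and $\delta_1$ small. On $E_0$ the left side above is also at most $c\delta+Ch$. Using (7), we obtain on $E_0$

$$\frac{cn}2\mathcal E+nh\operatorname{tr}(R^TQ)+\delta_1(n\chi^2_\sigma+m\chi_\tau^2)\le\frac n2\min\{(1-\eta)\chi^2_\sigma,\delta_0\}+\frac m2\min\{(1-\eta)\chi_\tau^2,\delta_0\}.$$

Under the prior, the two terms on the right are independent. By (A1) and Lemma 1,

$$\mathbb E_{\mathbb Q}\Big[\mathcal L^2\big\langle1_{E_0}\,e^{\delta_1(n\chi_\sigma^2+m\chi^2_\tau)}\big\rangle\Big]\le C .\tag{D3}$$

The event $\langle1_{E_0}\rangle\ge1/2$ has $\mathbb P$-probability tending to one. By (D3), $\mathcal L$ restricted to this event has bounded second moment under $\mathbb Q$. This proves contiguity. Eqs. (D3) and (A2) also give

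$$\mathbb P(n\chi_\sigma^2+m\chi_\tau^2>r)\le Ce^{-\delta_1r/2}+o(1).$$

Finally, let $w$ be a centered function on $[\kappa']$, and let $g_\mu\in[-1,1]$ depend on the data. The Cauchy–Schwarz inequality gives

$$\mathbb E\Big(\frac1m\sum_\mu g_\mu w(\tau_\mu)\Big)^2\le\Big(\frac1{m^2}\sum_{\mu,\mu'}\mathbb E\langle w(\tau_\mu)w(\tau_{\mu'})\rangle^2\Big)^{1/2}\le C(\mathbb E\chi^2_\tau)^{1/2}\to0 .$$

The same argument applies to $\sigma$. ∎

**Proof of Theorem 2(b).** By Lemma 5, $\mathcal Z\ge e^{mf(s)/2}$ with probability tending to one. Under $\mathbb P_0$ and $\mathbb Q$, the statistic $\mathcal Z$ has mean one given the skeleton. There the same event has probability at most $e^{-mf(s)/2}$. This gives the test.

For $\eta>0$, let $\mathcal A=\{\tau':s\xi(Q(\tau,\tau'))\le f(s)-\eta\}$. Eq. (3) gives $\mathbb E\mathcal W_{\mathcal A}\le e^{m(f(s)-\eta)}$. By Lemma 5, $\tilde\nu(\mathcal A)\to0$ in probability. A sample $\hat\tau$ from $\tilde\nu$ therefore has the stated overlap.

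The test also implies

$$\mathbb P(\mathcal L<e^{mf(s)/3})\le e^{-mf(s)/6}+o(1).$$

For $E=\{\|R\|\le\gamma\sqrt{m/n}\}$ with $\gamma<1$, Eq. (A1) gives $\mathbb EN_E\le Ce^{C\gamma m}$. Hence $\mathbb P(E)\to0$ when $\gamma$ is small. The upper bound on $\|R\|$ follows from Lemma 2. ∎

## Appendix E: Proof of Theorem 3

Choose $L$ and $B$ as in Lemma 4(ii). The signal beyond depth $L$ has squared norm at most $Cm(c\lambda_A^2)^L\to0$, and from now on $\Theta$ is truncated at $L$.

Let $\mathbb H$ be the space of $(L+1)$-tuples of symmetric matrices that annihilate $\mathbf 1$. It contains $T$ and $\Theta$, and its dimension is at most $(L+1)m^2$. The component of $Y$ orthogonal to $\mathbb H$ is independent noise, which can be added or discarded. It therefore suffices to consider $N(\Theta,I)$ on $\mathbb H$.

By (C5) and Pinsker's inequality,

$$d_{\rm TV}(\mathbb P_\tau,\widetilde{\mathbb P}_\tau)\to0 .\tag{E1}$$

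**A martingale decomposition.** Order the tokens $1,\dots,N$ using the skeleton. Let $\Delta_e\in\mathbb H$ be the contribution to $T$ of the pairs whose later token is $e$. Under $\mathbb P_0$, given the skeleton, these are martingale differences. They satisfy $|\Delta_e|\le n^{-1/2+O(a)}$ for all values of the tokens, and at most $nB$ of them can be nonzero. Put

$$T^{(e)}=\sum_{e'\le e}\Delta_{e'},\qquad C_e=\mathbb E_0[\Delta_e\Delta_e^T\mid\text{past}].$$

With $\mathbb P_\tau$-probability tending to one,

$$\max_e|T^{(e)}|\le n^{O(a)},\qquad \Big\|\sum_eC_e-I\Big\|_{\rm op}\le n^{-1/4},\qquad K=\tfrac12|\Theta|^2+o(1).\tag{E2}$$

To prove this, first work under $\mathbb P_0$ given the skeleton. Azuma's inequality gives the first bound, except with probability $e^{-n^{2a}}$.

The mean of $\sum_eC_e$ is the covariance of $T$, which equals $(\pi_\ell/c^\ell)I$ on block $\ell$ and vanishes between blocks. Changing one token changes $\sum_eC_e$ by $n^{-1+O(a)}$. By McDiarmid's inequality, the sum is within $n^{-1/2+O(a)}$ of its mean, except with probability $e^{-n^{2a}}$.

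Since $D(\mathbb P_\tau\|\mathbb P_0)\le Cn^a$, Eq. (D2) transfers both statements to $\mathbb P_\tau$. Lemma 4(ii) controls $\pi_\ell$, and (C4) controls $K$. This proves (E2).

**The map $\Psi$.** We use a discrete analogue of Doob's transform for the Brownian bridge. Put $\eta=n^{-3a}$, and let $g_\Xi$ be the density of $N(0,\Xi)$ on $\mathbb H$.

On input $y\in\mathbb H$, first sample a skeleton from its law under $\mathbb P_0$. Then assign features to the tokens in order. Set

$$\Xi_e=(1+\eta)I-\sum_{e'\le e}C_{e'},\qquad w_e=g_{\Xi_e}(y-T^{(e)}).$$

The matrix $\Xi_e$ is known before token $e$ is assigned. Choose the feature of token $e$ with probability proportional to the resulting value of $w_e$. If $\Xi_e\succeq\frac\eta2I$ ever fails, assign the remaining tokens uniformly. This takes polynomial time.

When no failure occurs, the output has the following density with respect to $\mathbb P_0$:

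$$\frac{w_N}{w_0}\prod_e\frac{w_{e-1}}{\mathbb E_0[w_e\mid\text{past}]}.\tag{E3}$$

Call an outcome *good* if (E2) holds and $|y-T|\le n^a$. On a good outcome no failure occurs, because $\Xi_e\succeq\Xi_N\succeq\frac\eta2I$.

Fix $e$, put $z=y-T^{(e-1)}$, and let $\Delta^*\sim N(0,C_e)$. Given the past,

$$w_{e-1}=\mathbb E\,g_{\Xi_e}(z-\Delta^*),\qquad \mathbb E_0[w_e\mid\text{past}]=\mathbb E_0\,g_{\Xi_e}(z-\Delta_e).$$

Divide both by $g_{\Xi_e}(z)$. They become expectations of $\exp(u\cdot\Xi_e^{-1}z-\frac12u\cdot\Xi_e^{-1}u)$ at $u=\Delta^*$ and at $u=\Delta_e$. These two vectors have the same first two moments. On a good outcome, $|z|$ and $\|\Xi_e^{-1}\|_{\rm op}$ are at most $n^{O(a)}$.

A third-order Taylor bound therefore makes each factor in (E3) equal to $1+O(n^{-3/2+O(a)})$. At most $nB$ factors differ from one, so their product is $1+o(1)$ for small $a$. By (E2) we also have $w_N=(1+o(1))\,g_{\eta I}(y-T)$.

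**Comparison of the joint laws.** Feed the sampler with $y\sim N((1+\eta)\Theta,(1+\eta)I)$. On good outcomes, the joint density of output and input with respect to $\mathbb P_0\otimes dy$ is

$$(1+o(1))\,e^{\Theta\cdot y-\frac{1+\eta}2|\Theta|^2}g_{\eta I}(y-T)=(1+o(1))\,e^{\Theta\cdot T-K}g_{\eta I}(y-T-\eta\Theta).$$

Up to the factor $1+o(1)$, this is the density of a second experiment: draw the data from $\widetilde{\mathbb P}_\tau$ and set $y=T+\eta\Theta+\sqrt\eta\,Z$, with $Z$ standard Gaussian on $\mathbb H$. In that experiment good outcomes have probability $1-o(1)$, by (E1) and (E2). The two joint laws are therefore at total variation distance $o(1)$.

Three replacements now cost $o(1)$ each in total variation.

1. Replace $\widetilde{\mathbb P}_\tau$ by $\mathbb P_\tau$, using (E1).
2. Drop the shift $\eta\Theta$, since $\eta|\Theta|^2\to0$.
3. Replace the input law by $N(\Theta,I)$, since $\eta^2(|\Theta|^2+\dim\mathbb H)\to0$.

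Thus the pair $(\Psi(Y),Y)$ is at distance $o(1)$ from the pair $((A,F),\,T+\sqrt\eta\,Z)$. Its two marginals give the two claims, with $\Phi(A,F)=T+\sqrt\eta\,Z$ on $\mathbb H$. All estimates are uniform in $\tau$. The same argument with $\Theta=0$ covers $\mathbb P_0$. ∎
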